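# Random Utility Representations of Rational Inattention Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the demand of a rationally inattentive decision maker, viewed as a function of the payoffs she knows, can be reproduced by a perfectly informed population. With two alternatives it always can. With three, we give a necessary and sufficient condition for an additive representation. With four or more, no random utility model, additive or not, reproduces demand under a nondegenerate Gaussian prior, a light-tailed independent or exchangeable prior, or a generic bounded prior. The obstruction arises when entry into the consideration set depends on $m\ge3$ rivals. It requires an exponential moment of order $m/(m-1)$, and this order is sharp. Finally, we determine all state spaces on which an additive representation exists for every prior. Apart from disguised binary choices, they form a single family, for which we obtain the equivalent shocks in closed form.

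## 1 Introduction

Rational inattention and random utility offer different explanations of stochastic choice (Sims, 2003; Matějka and McKay, 2015). The rational inattention–additive random utility models (RI–ARUMs) of Kristensen and Zhu (2026) combine them. Each decision maker (DM) knows one component of her payoffs and pays to learn about another. Zhu (2026a) estimates such a model in a travel-mode experiment with three alternatives and a Gaussian prior. A perfect-information logit fits the generated choices about as well as the true model. It gives similar coefficients on the known attributes and roughly halves those on the uncertain ones.

This finding raises a question. If the perfect-information model may replace the distribution of the uncertain payoffs with any other, can it match the inattentive model's choice shares exactly? When it can, variation in prices and other known attributes cannot reveal inattention from shares.

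Existing work gives examples on both sides. Bertoli et al. (2020) and Brown and Jeon (2024) obtain logit shares from a particular heavy-tailed prior. Matějka and McKay (2015) show that a new alternative can raise demand for an old one, which random utility forbids. Csaba (2018) and Zhu (2026b) study the associated complementarities. The equivalence of Fosgerau et al. (2020) concerns choices conditional on the state. Its intercepts move with the known payoffs, so it does not supply one shock distribution valid at all prices.

A separate literature tests explicit demand formulas against random utility. It covers the logarithmic barrier (Hofbauer and Sandholm, 2002), linear demand (Jaffe and Weyl, 2010; Armstrong and Vickers, 2015), and the 1.5-entmax rule, which has an additive representation with four alternatives but not five (arXiv:2612.17151). Inattentive demand generally has no explicit formula and depends on an entire prior distribution.

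Our main result is an obstruction that does not rely on complementarity. An alternative that has just entered the consideration set gains demand too quickly to be consistent with random utility, provided its entry depends on at least three rivals. We find the sharp moment condition for this conclusion and verify the hypotheses for the priors in common use. In particular, adding a fourth alternative to either Gaussian design of Zhu (2026a) rules out a representation at every information cost.

We then turn to representations that do exist. We characterize them with three alternatives and construct a family that works with any number. Apart from binary choices, this family is the only one whose representability does not depend on the probabilities assigned to the states.

Section 2 sets out the model. Sections 3 and 4 treat four or more alternatives and three alternatives, respectively. Section 5 studies representation at every prior, and Section 6 concludes. Proofs are in the appendices.

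## 2 The Model

The alternatives are $\mathcal J=\{0,\dots,J\}$, and alternative $j$ pays $v_j+V_j$. The DM knows $v$. Her prior over $V$ does not depend on $v$ and satisfies $\mathbb E|V_j|<\infty$. Only payoff differences matter, but we leave the outside payoff unnormalized.

Let $\lambda>0$ be the unit cost of Shannon information and put $r_j:=e^{V_j/\lambda}$. The vector $P(v)$ of unconditional choice probabilities, which we call demand, solves

$$
Q(v):=\max_{p}\ \lambda\,\mathbb E\ln\sum_{j}p_je^{v_j/\lambda}r_j \tag{1}
$$

over probability vectors $p$ (Matějka and McKay, 2015). The Karush–Kuhn–Tucker conditions are necessary and sufficient (Caplin et al., 2019):

$$
\mathbb E\rho_j\le1,\ \text{ with equality if }p_j>0,\qquad
\rho_j:=\frac{e^{v_j/\lambda}r_j}{\sum_lp_le^{v_l/\lambda}r_l}. \tag{2}
$$

The function $Q$ is convex. By Danskin's theorem and (2), its subgradients are exactly the maximizers in (1). We maintain the next assumption except in Section 5.

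**Assumption 2.1.** *The random variables $r_0,\dots,r_J$ are linearly independent.*

For a menu $S\subseteq\mathcal J$, write $P^S$ and $Q^S$ for the restricted problem. Let $\mathcal O_S$ be the set of $v_S$ at which every component of $P^S$ is positive. On this set, define

$$
G:=\big(\mathbb E[\rho_j\rho_k]\big)_{j,k\in S},\qquad h_j:=\sum_{k\in S}G^{jk}\rho_k,
$$

where $G^{jk}$ denotes an entry of $G^{-1}$. Thus $\mathbb E[h_j\rho_k]=\delta_{jk}$ and $\mathbb E[h_jh_k]=G^{jk}$.

**Lemma 2.1.**

*(i) If $v_S$ is fixed and $v_l\to-\infty$ for all $l\notin S$, every limit point of $P(v)$ solves the problem on $S$. This part does not require Assumption 2.1.*

*(ii) Demand is unique and locally Lipschitz.*

*(iii) The formula $v_j=-\lambda\ln\mathbb E[r_j/(x\cdot r)]$ defines a real-analytic diffeomorphism from $x\in(0,\infty)^S$ onto $\mathcal O_S$, with $x_j=P^S_je^{v_j/\lambda}$. On $\mathcal O_S$, for distinct $j,k,l$,*

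$$
\lambda\,\partial_kP_j^S=\mathbb E[h_jh_k],\qquad
\lambda^2\,\partial_k\partial_lP_j^S=2\,\mathbb E[h_jh_kh_l]. \tag{3}
$$

The parametrization in (iii) is that of Kristensen and Zhu (2026, Theorem 2.1).

We say that $P$ is a *random utility model* (RUM) if there are jointly distributed random variables $U_j(t)$, $j\in\mathcal J$, $t\in\mathbb R$, such that

$$
P_j(v)=\Pr\big(U_j(v_j)>U_l(v_l)\text{ for all }l\ne j\big)\quad\text{for all }j\text{ and }v. \tag{4}
$$

This allows random coefficients and arbitrary nonlinearities. We say that $P$ is an *additive random utility model* (ARUM) if (4) holds for almost every $v$ with $U_j(t)=t+\eta_j$. A continuous ARUM satisfies (4) everywhere, by taking limits with each $v_l-v_j$ decreasing.

In an RI–ARUM, $v=u+\varepsilon$, where $u$ is an index of known attributes and $\varepsilon$ is an independent taste shifter. Under correct beliefs, choice shares are $\Phi(u):=\mathbb E\,P(u+\varepsilon)$.

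**Lemma 2.2.** *Let $\varepsilon$ be nonsingular Gaussian or i.i.d. Gumbel. Then $P$ is an ARUM if and only if, for some $\eta$ independent of $\varepsilon$, the perfect-information model with payoffs $u+\varepsilon+\eta$ has shares $\Phi(u)$ on a nonempty open set.*

These are the two taste specifications in Zhu (2026a). The lemma reduces the opening question, with the index and tastes held fixed, to a question about $P$. Our positive results concern shares and do not extend to data that also record $V$.

When $J=1$, demand $P_1$ increases from zero to one in $v_1-v_0$. It is therefore always an ARUM.

## 3 Four or More Alternatives

### 3.1 Entry thresholds

Fix a menu $S$ and an alternative $k\notin S$. Let $M:=V_k-\max_{j\in S}V_j$, and suppose $\mathbb Ee^{M/\lambda}<\infty$. By (2), for $v_S\in\mathcal O_S$, alternative $k$ has zero demand in $S\cup\{k\}$ exactly when

$$
v_k\le\tau(v_S):=-\lambda\ln\mathbb E[r_k/(x\cdot r)].
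$$

We call the real-analytic function $\tau$ the *entry threshold* of $k$ against $S$. With $\rho_k$ evaluated at $v_k=\tau$, Appendix A.1 gives

$$
\partial_j\tau=\mathbb E[\rho_kh_j],\qquad j\in S. \tag{5}
$$

These slopes sum to one. They are the coefficients in the regression of $\rho_k$ on $(\rho_j)_{j\in S}$.

**Proposition 3.1.** *Let $m\ge3$.*

*(i) Suppose an entry threshold has at least $m$ nonzero slopes at some point, and*

$$
\mathbb E\exp\Big(\frac{m}{m-1}\,\frac{M}{\lambda}\Big)<\infty. \tag{6}
$$

*Then $P$ is not a RUM. It strictly violates a linear inequality that involves finitely many payoff vectors and holds in every RUM.*

*(ii) The constant $m/(m-1)$ cannot be lowered. For every smaller constant, some prior with $J=m$ satisfies the correspondingly weakened hypotheses and generates an ARUM.*

The proof of (i) counts consumers. Consider payoff vectors at which $k$ exceeds its threshold by $\delta$. We select on the order of $\delta^{-(m-1)}$ of them so that any two can be spliced, rival by rival, into a vector at which $k$ has zero demand. A utility maximizer who chose $k$ at both would choose it at the splice. The selected vectors must therefore attract disjoint groups of consumers. Under (6), however, demand at each is of larger order than $\delta^{m-1}$, so the groups have total mass above one.

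This dimension count agrees with the entmax boundary cited in the introduction. Part (ii) requires more than a slow rate of entry, since the representation must hold at every payoff vector.

### 3.2 Common priors

**Proposition 3.2.** *Let $J\ge3$ and fix any $\lambda>0$. Demand is not a RUM in each of the following cases.*

*(a) $V$ is Gaussian.*

*(b) The $V_j$ are independent and $\mathbb Ee^{2|V_j|/\lambda}<\infty$.*

*(c) The differences $V_j-V_0$, $j\ge1$, are exchangeable, and (6) holds with $m=J$ and $M=V_0-\max_{j\ge1}V_j$.*

*(d) The prior belongs to a certain weakly open and dense subset of the probability measures on a given cube.*

Part (a) has no exceptional covariance matrices beyond those excluded by Assumption 2.1. It includes Gaussian random walks, for which one might expect each alternative to compete only with its two neighbors. Section 5 shows that exceptions to (d) do exist.

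### 3.3 Taste shifters

In all four cases, Lemma 2.2 shows that no perfect-information model with the true index and tastes matches $\Phi$, even locally. Moreover, the violated inequality is strict and $P$ is continuous. Hence $\Phi$ is not a RUM of any kind when the scale of $\varepsilon$ is small enough.

Large taste dispersion can conceal the violation if the competing model need not retain the taste distribution.

**Proposition 3.3.** *Suppose $\max_jV_j-\min_jV_j\le D$ almost surely, and the taste shifters are i.i.d. Gumbel with scale $\sigma\ge(12J+8)D$. Then $\Phi$ is an ARUM for every $\lambda$.*

When Proposition 3.2 also applies, the shock in this representation cannot be written as $\varepsilon$ plus an independent term. The assumption of a known taste distribution then has empirical content.

## 4 Three Alternatives

With three alternatives, a threshold has at most two slopes. The boundaries between consideration sets then impose no additional restriction.

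**Proposition 4.1.** *Let $J=2$. Demand is an ARUM if and only if, throughout $\mathcal O_{\mathcal J}$,*

$$
\mathbb E[h_jh_k]\le0\ \ (j\ne k)\qquad\text{and}\qquad\mathbb E[h_0h_1h_2]\ge0. \tag{7}
$$

*The first group of inequalities alone implies that the alternatives are gross substitutes at all payoffs.*

For example, suppose one of the three alternatives, selected uniformly at random, carries a prize $c>0$. Put $\theta=e^{c/\lambda}$, normalize $\sum_jx_j=1$, and let $d_s=1+(\theta-1)x_s$. In state $s$, the variable $h_j$ is proportional to $d_s((\theta+2)\delta_{js}-1)$. Hence $h_0h_1h_2>0$, and $\mathbb E[h_1h_2]$ has the sign of $d_0^2-(\theta+1)(d_1^2+d_2^2)$. Demand is an ARUM exactly when

$$
e^{c/\lambda}\le1+\sqrt3.
$$

With four or more alternatives, the same problem never yields a RUM, by Proposition 3.2(c).

For Gaussian priors, let $\kappa_i:=\operatorname{Cov}(V_j-V_i,V_k-V_i)$, where $\{i,j,k\}=\{0,1,2\}$.

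**Proposition 4.2.** *Let $J=2$ and let $V$ be Gaussian.*

*(i) If some $\kappa_i<0$, demand is not a RUM for any $\lambda$.*

*(ii) If all $\kappa_i\ge0$, the alternatives are gross substitutes for every $\lambda$.*

*(iii) If all $\kappa_i>0$, demand is an ARUM for all sufficiently large $\lambda$.*

Both designs of Zhu (2026a) have all $\kappa_i>0$. In the Monte Carlo design, for instance, $\kappa=(0.25,4.25,4.25)$. Neither can produce complementarity in $\Phi$, and both have exact perfect-information counterparts at high information costs. We have not determined whether the last inequality in (7) holds at the costs used there.

## 5 Representation at Every Prior

We now drop Assumption 2.1. Suppose a bonus of fixed size $c>0$ is paid on a random set of alternatives, and the possible sets are nested. If $a_j$ is the probability that $j$ receives it, we may write

$$
V_j=c\,\lfloor a_j+\xi\rfloor,\qquad \xi\sim\mathcal U[0,1]. \tag{8}
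$$

Up to a common shift, this also describes a delay of fixed length that affects travel modes in order of their vulnerability.

**Proposition 5.1.** *Under (8), demand is an ARUM for every $J$ and $\lambda$, with shocks*

$$
\eta_j=\lambda\ln\int_0^1\exp\big(c\,\lfloor a_j+T+z\rfloor/\lambda\big)\,dz,\qquad T\sim\mathcal U[0,1].
$$

A single uniform type $T$ thus replaces the information problem. The next result shows that there is no other such family beyond binary choice.

**Proposition 5.2.** *Fix $\lambda$ and a nonempty set $\Omega\subseteq\mathbb R^{J+1}$ of payoff vectors. The following are equivalent.*

*(a) Demand is an ARUM for every prior concentrated on $\Omega$.*

*(b) Demand is an ARUM for every two-point prior on $\Omega$.*

*(c) Up to a fixed vector and state-dependent common shifts, one of the following holds:*

- *All states are multiples of the indicator $\mathbf 1_A$ of one set $A\subseteq\mathcal J$.*
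- *All states have the form $c\,\mathbf 1_A$, with one $c>0$ and with $A$ ranging over a nested family.*

## 6 Conclusion

Whether perfect information can imitate inattention depends on the number of alternatives. Exact imitation is automatic with two and occurs for a range of Gaussian priors with three. With four, it fails for every nondegenerate Gaussian prior and for generic bounded priors. The speed at which alternatives enter the consideration set therefore distinguishes the models in a way that three-alternative designs cannot detect.

One question remains open for Gaussian priors. We conjecture that, with three alternatives, $\kappa_i\ge0$ for all $i$ suffices for an ARUM at every information cost.

## Appendix A Proofs for Section 2

Throughout the appendices, payoffs are measured in units of $\lambda$ unless stated otherwise.

### A.1 Proof of Lemma 2.1

(i) Given $p$, choose a probability vector $\tilde p$ on $S$ with $\tilde p_j\ge p_j$ for $j\in S$. Comparing their objectives gives

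$$
0\le Q(v)-Q^S(v_S)\le\mathbb E\ln\Big(1+\frac{\max_{l\notin S}e^{v_l}r_l}{\min_{j\in S}e^{v_j}r_j}\Big)\longrightarrow0.
$$

Pass to the limit in $Q(v+d)\ge Q(v)+P(v)\cdot d$. Every limit point of $P(v)$ vanishes off $S$ and is a subgradient of $Q^S$.

(ii) The vector $x_j=P_je^{v_j}$ maximizes $\mathbb E\ln(x\cdot r)-\sum_jx_je^{-v_j}$ over $x\ge0$. On $\{\sum_jx_j\le C\}$, the Hessian is bounded above by the negative definite matrix $-C^{-2}\mathbb E[rr'/\max_jr_j^2]$. Strong concavity makes the maximizer unique and locally Lipschitz in the linear coefficients.

(iii) Given $x>0$, define $v$ by the stated formula. Then $p_j=x_je^{-v_j}$ is a positive probability vector satisfying (2). Conversely, every point of $\mathcal O_S$ arises in this way from a unique $x$. The map is analytic because its integrands are bounded and holomorphic in a complex neighborhood of each $x>0$. Its Jacobian $G\operatorname{diag}(e^{-v})$ is invertible.

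It follows that $\partial_lx_k=e^{v_k}G^{kl}$ and $\partial_l\ln(x\cdot r)=h_l$. This proves (5) and gives

$$
\partial_lP^S_j=G^{jl}-\delta_{jl}P^S_j,\qquad\partial_l\rho_j=\rho_j(\delta_{jl}-h_l).
$$

Differentiating $G^{-1}$ now yields $\partial_lG^{jk}=2\,\mathbb E[h_jh_kh_l]-(\delta_{jl}+\delta_{kl})G^{jk}$, and (3) follows. ∎

### A.2 Proof of Lemma 2.2

Let $P^\eta$ be the ARUM with shock $\eta$. The two share functions differ by $\mathbb E[(P-P^\eta)(u+\varepsilon)]$. As $u$ ranges over an open set, the laws of $u+\varepsilon$ form an exponential family with an open set of natural parameters. In the Gumbel case, the sufficient statistics $e^{-(u_j+\varepsilon_j)/\sigma}$ are independent exponentials with rates $e^{u_j/\sigma}$. By completeness, the difference vanishes on an open set exactly when $P=P^\eta$ almost everywhere. ∎

### A.3 Two auxiliary lemmas

The first is a form of the Williams–Daly–Zachary theorem (McFadden, 1981).

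**Lemma A.1.** *Demand is an ARUM if and only if $(-1)^J\partial_1\cdots\partial_JP_0\ge0$ in the sense of distributions. The same holds for $\Phi$ with Gumbel tastes.*

*Proof.* By continuity and the limits in Lemma 2.1(i), the inequality says that $t\mapsto P_0(0,-t)$ is the distribution function of some $(\eta_1,\dots,\eta_J)$. This is necessary for an ARUM.

Conversely, put $\eta_0=0$ and $Q^\eta(v)=\mathbb E[\max_j(v_j+\eta_j)-\max_j\eta_j]$. Since $P_0=P_0^\eta$, the difference $Q-Q^\eta$ does not depend on $v_0$. Its other partial derivatives are bounded in absolute value by $1-P_0$, which vanishes as $v_0\to\infty$. Hence $P=P^\eta$ almost everywhere. For $\Phi$, replace $Q$ with $\mathbb EQ(u+\varepsilon)$. ∎

The second isolates the hedging mechanism in the example of Matějka and McKay (2015).

**Lemma A.2.** *If $r_1/r_0$ and $r_2/r_0$ are square integrable and negatively correlated, demand is neither a RUM nor an ARUM. Assumption 2.1 is not required.*

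*Proof.* Normalize $r_0=1$. At $x=(1,t)$, the threshold of $1$ against $\{0,2\}$ satisfies

$$
e^{v_0-\tau}=\frac{\mathbb E[r_1/(1+tr_2)]}{\mathbb E[1/(1+tr_2)]}=\mathbb Er_1-t\operatorname{Cov}(r_1,r_2)+o(t).
$$

Thus $\tau<v_1<v_0-\ln\mathbb Er_1$ on a nonempty open set. There, alternative $0$ is chosen with certainty from $\{0,1\}$, while every solution on $\{0,1,2\}$ has $p_1>0$.

By Lemma 2.1(i), $P_0(v)+P_1(v')>1$ for a set of positive measure of pairs $v,v'$ agreeing in coordinates $0$ and $1$. Under random utility, the two choice events are disjoint. ∎

## Appendix B Proofs for Section 3

### B.1 Proof of Proposition 3.1(i)

We may take $\mathcal J=S\cup\{k\}$. By Lemma 2.1(i), a strict violation survives when other alternatives are added at fixed, sufficiently low payoffs.

Let $v_S^*$ be the given point and fix $v_k=\tau(v_S^*)$. Vary only $m$ coordinates with nonzero slopes, writing them as $v_j^*\pm y_j$. Choose the signs and $\ell>0$ so that

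$$
0<a\le\partial\tau/\partial y_j\le b\qquad\text{on }[-\ell,\ell]^m.
$$

*Growth above the threshold.* Consider a point of this cube with $\tau=v_k-\delta$, where $\delta>0$, and put $Z=e^{v_k}r_k/(x\cdot r)$. Then $\mathbb EZ=e^\delta$. Also $|Z-1|\le Y:=1+Ce^M$, with $C$ uniform over the cube.

Moving probability $t\le1/2$ from $P^S$ to $k$ is feasible. Convexity of $Q$ and the bound $\ln(1+z)\ge z-\min(z^2,|z|)$ for $z\ge-1/2$ give

$$
\delta P_k\ge Q-Q^S\ge\mathbb E\ln\big(1+t(Z-1)\big)\ge t\delta-\mathbb E\min(t^2Y^2,tY).
$$

Let $\alpha=m/(m-1)\in(1,2)$. Since $\min(z^2,z)\le z^\alpha$ for $z\ge0$ and $\mathbb EY^\alpha<\infty$, dominated convergence makes the last expectation $o(t^\alpha)$. Taking $t=A\delta^{m-1}$, for arbitrary fixed $A$, gives

$$
P_k\ge(A-o(1))\,\delta^{m-1}, \tag{B.1}
$$

uniformly on the level set $\{\tau=v_k-\delta\}$.

*Counting.* Put $\ell'=a\ell/(2mb)$ and take a grid of mesh $\delta/a$ in $[-\ell',\ell']^{m-1}$. If $\delta<a\ell/2$, the intermediate value theorem supplies, for each grid point, a last coordinate at which $\tau=v_k-\delta$. This gives points $y^1,\dots,y^N$ with $N\ge(a\ell'/\delta)^{m-1}$.

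The coordinatewise maximum $y^i\vee y^{i'}$ of two distinct points exceeds one of them by at least $\delta/a$ in some coordinate. Hence $\tau\ge v_k$ and $P_k=0$ there.

In a RUM, choosing $k$ at both $y^i$ and $y^{i'}$ implies choosing it at $y^i\vee y^{i'}$. Bonferroni's inequality therefore requires

$$
\sum_iP_k(y^i)-\sum_{i<i'}P_k(y^i\vee y^{i'})\le1.
$$

The second sum is zero, and by (B.1) the first tends to infinity as $\delta\to0$. ∎

### B.2 Proof of Proposition 3.1(ii)

We combine the stable-law aggregation underlying the logit examples of Bertoli et al. (2020) and Brown and Jeon (2024) with an $m$-monotone generator, as in McNeil and Nešlehová (2009).

*The prior.* Fix $\alpha\in(1,m/(m-1))$ above the proposed constant. Let $R=\Gamma_\alpha/\Gamma_{1/2}$ be a ratio of independent gamma variables with the indicated shapes. Write $Z_a$ for a positive stable variable with $\mathbb Ee^{-tZ_a}=e^{-t^a}$. For $a\in(1/2,1)$,

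$$
1/(4\Gamma_{1/2})\overset d=Z_{1/2}\overset d=Z_{1/(2a)}^{1/a}Z_a,
$$

with independent factors. Hence $R\overset d=KZ_a$ for some independent $K>0$.

Set $r_0=1$ and $r_j=KZ_a^{(j)}$, $j=1,\dots,m$, using independent copies of $Z_a$. Assumption 2.1 holds and the logarithms are integrable. Positive stable laws have all negative moments, so $\mathbb E(\max_{j\ge1}r_j)^{-s}<\infty$ for $0<s<\alpha$. At symmetric points, the threshold of $0$ has $m$ slopes equal to $1/m$.

*Reduction to binary choice.* We have $\sum_{j\ge1}x_jr_j\overset d=(\sum_{j\ge1} x_j^a)^{1/a}R$. Optimizing over the inside probabilities by Hölder's inequality gives

$$
P_0(v)=\psi(I-v_0),\qquad I=\beta^{-1}\ln\sum_{j\ge1}e^{\beta v_j},\qquad\beta=\frac a{1-a}.
$$

Here $\psi(w)$ is outside demand in the binary problem with payoffs $(0,w+\ln R)$. It does not depend on $a$. The derivative $(-1)^m\partial_1\cdots\partial_mP_0$ is a positive multiple of

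$$
\prod_{i=1}^{m-1}\big(i-\beta^{-1}\partial_w\big)(-\psi'). \tag{B.2}
$$

By Lemma A.1, it suffices to make (B.2) nonnegative.

*Endpoint expansions.* Where $0<\psi<1$, Lemma 2.1(iii) gives the smooth parametrization

$$
\psi=\mathbb E\frac1{1+xR},\qquad e^w=\frac{x\psi}{1-\psi},\qquad x>0,
$$

with $\psi'(w)<0$. As a function of $x$, $\psi$ has Mellin transform

$$
\frac{\pi}{\sin\pi s}\,\frac{\Gamma(\alpha-s)\Gamma(1/2+s)}{\Gamma(\alpha)\Gamma(1/2)},\qquad0<\operatorname{Re}s<1.
$$

Shift the inversion contour left past $0$ and $-1/2$, or right past $1$ and $\alpha$. For some $A,B,C,\gamma>0$, this gives

$$
\begin{aligned}
\psi&=1-Cx^{1/2}\big(1+O(x^\gamma)\big)&&(x\to0),\\
\psi&=Ax^{-1}-Bx^{-\alpha}\big(1+O(x^{-\gamma})\big)&&(x\to\infty).
\end{aligned}
$$

The transform decays exponentially on vertical lines, so $x\,d/dx$ may be applied to these expansions any number of times.

As $x\to0$, we obtain $w\to-\infty$, $x\,dw/dx\to1/2$, and $\psi^{(l)}/\psi'\to1$ for every $l\ge1$.

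As $x\to\infty$, we obtain $w\to w^*:=\ln A$ and $x\,dw/dx\sim(\alpha-1)(B/A)x^{1-\alpha}$. Since $(m-1)(\alpha-1)<1$, induction gives

$$
(-1)^l\psi^{(l)}(w)\sim c_l\,x^{-1+l(\alpha-1)},\qquad c_l>0,\quad0\le l\le m.
$$

Thus $\psi$, which vanishes for $w\ge w^*$, is $C^{m-1}$ with a locally absolutely continuous last derivative. Every term in the expansion of (B.2) is positive on a fixed interval $(w_1,w^*)$. On $(-\infty,w_1]$, the ratios $\psi^{(l)}/\psi'$ are bounded, so the term $(m-1)!\,(-\psi')$ dominates when $\beta$ is large. Taking $a$ close to one completes the proof. ∎

### B.3 Proof of Proposition 3.2

In case (c), the $J$ slopes of the threshold of $0$ equal $1/J$ at symmetric points, so Proposition 3.1(i) applies.

In the other cases, it suffices to find an alternative $k$ whose threshold against three rivals $\{a,b,j\}$ has three nonzero slopes somewhere. Common shifts of $V$ and changes in the origin of $v$ allow us to take $r_a=1$ and $\mathbb Er_l=1$. Put $X_l=r_l-1$ and $c_{il}=\mathbb E[X_iX_l]$. As $x$ tends to the unit vector $e_a$, each $\rho_l$ tends to $r_l$ in $L^2$. By (5), the slopes tend to the coefficients in the regression of $r_k$ on $(1,r_b,r_j)$.

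*Case (b).* At most one of the independent payoffs is constant, so choose nonconstant rivals. Then $c_{kb}=c_{kj}=c_{bj}=c>0$, while $c_{bb}=c+d_b$ and $c_{jj}=c+d_j$ with $d_b,d_j>0$. The limiting slopes are proportional to $(1/c,1/d_b,1/d_j)$.

*Case (d).* By Cramer's rule, the limiting slopes are nonzero when three minors of $(\mathbb E[r_ir_l/r_a^2])$ are nonzero. Multiply these minors by the Gram determinant of $r_0,\dots,r_J$. The product is weakly continuous in the prior and polynomial along line segments. By (b), it is nonzero at an independent prior with nonconstant coordinates. It is therefore nonzero on an open dense set.

*Case (a).* Fix four alternatives. Say that $k$ is *attached* to $a$ if $V_k-V_a$ is uncorrelated with all differences among the three rivals of $k$. If so, $a$ is attached to no alternative. Indeed, for $b\notin\{a,k\}$,

$$
\operatorname{Cov}(V_a-V_b,V_k-V_b)=\operatorname{Var}(V_a-V_b)>0,\qquad
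\operatorname{Cov}(V_a-V_k,V_b-V_k)=\operatorname{Var}(V_a-V_k)>0.
$$

We may therefore choose $k$ unattached.

Suppose its three slopes are never all nonzero. By analyticity, one of them, say $\partial_j\tau$, vanishes identically. Label the other rivals so that $\operatorname{Cov}(V_j-V_a,V_b-V_a)\ne0$. This is possible because the covariances under the two labelings sum to $\operatorname{Var}(V_a-V_b)>0$. Since

$$
c_{il}=\exp\operatorname{Cov}(V_i-V_a,V_l-V_a)-1,
$$

we have $c_{bj}\ne0$.

Put $s=c_{bk}/c_{bb}$, $\tilde X_k=X_k-sX_b$, and $\tilde X_j=X_j-(c_{bj}/c_{bb})X_b$. Cramer's rule, followed by row and column operations, gives

$$
\det\mathbb E\big[(1,X_b,\tilde X_k)'(1,X_b,\tilde X_j)/(x\cdot r)^2\big]=0\qquad\text{for all }x.
$$

At $x=e_a$ the matrix is diagonal. Evaluating the determinant and its one-sided first derivatives there yields

$$
\mathbb E[\tilde X_k\tilde X_j]=0,\qquad\mathbb E[\tilde X_k\tilde X_jX_l]=0\quad(l=b,j). \tag{B.3}
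$$

The first equation and the definition of $s$ give $c_{kl}=sc_{bl}$ for $l=b,j$. Hence $s=0$ would attach $k$ to $a$, and $s=1$ would attach it to $b$. Neither occurs.

Unit-mean jointly lognormal variables satisfy

$$
\mathbb E[X_nX_iX_l]=c_{ni}c_{nl}(1+c_{il})+c_{il}(c_{ni}+c_{nl}).
$$

For $i,l\in\{b,j\}$, this gives $\mathbb E[\tilde X_kX_iX_l]=s(s-1)c_{bi}c_{bl}(1+c_{il})$. The remaining equations in (B.3) become

$$
s(s-1)\,c_{bj}\,c_{bl}\,(c_{jl}-c_{bl})=0\qquad(l=b,j).
$$

Thus $c_{bb}=c_{bj}=c_{jj}$, so $X_b=X_j$. This contradicts Assumption 2.1. ∎

### B.4 Proof of Proposition 3.3

Write $\varepsilon_j=-\sigma\ln E_j$ with independent standard exponentials $E_j$. Differentiating the taste density gives

$$
(-\sigma)^J\partial_1\cdots\partial_J\Phi_0=\mathbb E\Big[P_0(u+\varepsilon)\prod_{j\ge1}(E_j-1)\Big].
$$

Condition on $E_0$. Put $\zeta_j=e^{(u_j-u_0+D)/\sigma}$, $t_j=\zeta_jE_0$, and $\omega=1-e^{-2D/\sigma}\le1/(6J+4)$.

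If $E_j<(1-\omega)t_j$, alternative $0$ is strictly dominated and $P_0=0$. If $E_j>t_j$, alternative $j$ is strictly dominated and can be deleted. The integral of $(t-1)e^{-t}$ over the latter range is $A_j=t_je^{-t_j}$. Its absolute integral over the intermediate range is at most $B_j=\omega t_j(1+t_j)e^{-(1-\omega)t_j}$.

The conditional expectation is therefore at least $2\prod A_j-\prod(A_j+B_j)$. Since $A_j+B_j\le A_je^{\omega+2\omega t_j}$, integration over $E_0$ gives

$$
\frac{\mathbb E\prod(A_j+B_j)}{\mathbb E\prod A_j}
\le e^{J\omega}\Big(\frac{1+\sum\zeta_j}{1+(1-2\omega)\sum\zeta_j}\Big)^{J+1}
\le\frac1{1-(3J+2)\omega}\le2.
$$

Lemma A.1 applies. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Necessity follows from (3), because an ARUM has $\partial_kP_j\le0$ for $j\ne k$ and $\partial_1\partial_2P_0\ge0$.

Suppose the first inequalities in (7) hold. On $\{P_l=0\}$, demand equals that of the binary menu without $l$. Both maps are locally Lipschitz, so their derivatives agree almost everywhere on this set. Binary cross-derivatives are nonpositive. Hence $\partial_kP_j\le0$ almost everywhere for $j\ne k$, which proves gross substitution.

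Now assume all of (7), fix $(v_1,v_2)$, and increase $v_0$. By gross substitution, the line splits into three consecutive, possibly empty, intervals. Up to a null set of $v$, the function $w=-\partial_2P_1=-\partial_1P_2$ behaves as follows.

1. Where $P_0=0$, it equals a nonnegative constant, its value in the menu $\{1,2\}$.
2. Where all demands are positive, it equals $-G^{12}\ge0$. It is nonincreasing by (3) and (7).
3. Where $P_0>0$ and $P_1P_2=0$, it vanishes.

It remains to exclude an upward jump between the first two intervals. Let $\hat G$ be the $\{1,2\}$ block of $G$. On the second interval,

$$
-(\hat G^{-1})_{12}=-G^{12}+G^{01}G^{02}/G^{00}\ge-G^{12}.
$$

At the common endpoint, $P_1$ and $P_2$ are positive by monotonicity. Since $\rho_j\le1/P_j$, bounded convergence shows that the left side tends to the constant from the first interval.

Thus $w$ is nonincreasing in $v_0$, and $\partial_1\partial_2P_0=-\partial_0w\ge0$ as distributions. Lemma A.1 applies. ∎

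### C.2 Proof of Proposition 4.2

(i) The covariance of $r_j/r_i$ and $r_k/r_i$ has the sign of $\kappa_i$. Apply Lemma A.2.

(ii) Let $X=(V_1-V_0,V_2-V_0)$ have covariance $\Sigma$. Since $\kappa_i+\kappa_j=\operatorname{Var}(V_i-V_j)>0$, we have $\det\Sigma=\sum_{i<j}\kappa_i\kappa_j>0$. Tilt the density of $X$ by $(x_0+x_1e^{X_1}+x_2e^{X_2})^{-2}$. Because $\kappa_0\ge0$, the logarithm of the tilted density has a nonnegative cross-derivative.

Under such a density, increasing functions are nonnegatively correlated (the FKG inequality; Karlin and Rinott, 1980). Applying this to $e^{X_1}$ and $e^{X_2}$ gives $G_{00}G_{12}\ge G_{01}G_{02}$, that is, $G^{12}\le0$. The other pairs are symmetric, and Proposition 4.1 gives the claim.

(iii) Return to the original payoff units, center $V$, and put $s=1/\lambda$. Normalize $\sum_jx_j=1$ and let $B_j=V_j-x\cdot V$. Uniformly in $x$, and in every $L^q$ with $q<\infty$,

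$$
\rho_j=1+sB_j+\tfrac12s^2(B_j^2-\mathbb EB_j^2)+s^2C+O(s^3),
$$

where the random variable $C$ does not depend on $j$.

Let $L$ be the symmetric $3\times3$ matrix with zero row sums and lower-right block $\Sigma^{-1}$. Then $L_{jk}=-\kappa_i/\det\Sigma$ for distinct $i,j,k$. The vector $N=LV$ satisfies $\mathbb E[N_jN_k]=L_{jk}$ and $\mathbb E[N_jB_k]=\delta_{jk}-x_j$.

Since $\sum_kP_k\rho_k=1$, we have $\mathbb Eh_j=P_j=x_j+O(s)$. The centered variable $h_j-P_j$ lies in the span of the differences $\rho_k-\rho_0$, and its inner products with them are $\delta_{jk}-\delta_{j0}$. These differences have covariance $s^2\Sigma+O(s^4)$, because odd Gaussian moments vanish. Consequently,

$$
h_j=s^{-1}N_j+x_j+K_j+O(s),\qquad K_j=\tfrac12\sum_kL_{jk}(B_k^2-\mathbb EB_k^2).
$$

Wick's formula gives $\mathbb E[N_0N_1N_2]=0$ and

$$
\mathbb E[K_0N_1N_2]=\sum_kL_{0k}(\delta_{1k}-x_1)(\delta_{2k}-x_2)=-x_2L_{01}-x_1L_{02}.
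$$

Adding $x_0L_{12}$ and summing cyclically yields

$$
s^2\,\mathbb E[h_0h_1h_2]=\frac{x_0\kappa_0+x_1\kappa_1+x_2\kappa_2}{\det\Sigma}+O(s).
$$

For small $s$, this is positive uniformly in $x$. Together with (ii), it verifies (7). ∎

## Appendix D Proofs for Section 5

### D.1 Proof of Proposition 5.1

We verify (2) by a convex-envelope argument related to the switching relation for monotone density estimators (Groeneboom and Jongbloed, 2014). Let $\theta=e^c$. The function $g(t)=\int_0^1\theta^{\lfloor t+z\rfloor}dz$ linearly interpolates the convex sequence $\theta^i$. Hence

$$
g(t)=(\theta-1)\max_{i\in\mathbb Z}\theta^i\Big(t-i+\frac1{\theta-1}\Big).
$$

Exclude the null set of $v$ for which $v_j-v_l\in c\mathbb Z$ for some $j\ne l$. Define

$$
L_{ji}(t)=e^{v_j}\theta^i(t+a_j-i),\qquad H(t)=\max_{j,i}L_{ji}(t).
$$

The function $H$ is positive, convex and piecewise linear, with $H(t+1)=\theta H(t)$. The interval on which $L_{ji}$ is maximal has a length $p_j$ that does not depend on $i$. By periodicity, $p$ is the choice-probability vector of the proposed ARUM.

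Since $H>0$ and its slopes increase, the zeros $i-a_j$ of its successive linear pieces also increase. Put

$$
F(z)=\max_t\frac{t-z}{H(t)}.
$$

On the piece $L_{ji}$, the ratio increases in $t$ exactly when $i-a_j<z$. For almost every $z$, the maximizer $t(z)$ is therefore the right endpoint of the last such piece. Summing the increments of $H$ up to that point gives

$$
H(t(z))=\sum_jp_je^{v_j}\sum_{i\le\lfloor a_j+z\rfloor}\theta^i=\frac{\theta}{\theta-1}D(z),\qquad
D(z):=\sum_jp_je^{v_j}\theta^{\lfloor a_j+z\rfloor}.
$$

The convex function $F$ satisfies $F'(z)=-1/H(t(z))$ almost everywhere, and $F(z+1)=F(z)/\theta$. The ratio $\rho_j$ has period one in the state $z$, so

$$
\mathbb E\rho_j=\int_{-a_j}^{1-a_j}\frac{e^{v_j}\,dz}{D(z)}
=\frac{\theta e^{v_j}}{\theta-1}\big(F(-a_j)-F(1-a_j)\big)
=e^{v_j}F(-a_j)=\max_t\frac{L_{j0}(t)}{H(t)}.
$$

This is at most one, with equality if $p_j>0$. Hence $p$ solves (1). The solution is unique for almost every $v$, because $Q$ is differentiable almost everywhere. ∎

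### D.2 Proof of Proposition 5.2

Clearly (a) implies (b).

Suppose (c) holds. In the first case, the DM faces a binary choice between the best alternative in $A$ and the best in its complement, so demand is an ARUM. In the second case, every prior has the form (8), and Proposition 5.1 applies. Thus (c) implies (a).

Suppose (b) holds. If the difference of two states took three distinct coordinate values, label three such alternatives so that $0$ has the middle value. Under a prior on these two states, $r_1/r_0$ and $r_2/r_0$ would be negatively correlated, contradicting Lemma A.2. Every difference of states therefore takes at most two values.

Subtract one state from all the others and work modulo common shifts. Each nonzero state is then $c\mathbf 1_A$, with $c>0$ and $\emptyset\ne A\ne\mathcal J$. If all these states induce the same partition $\{A,A^{\mathsf c}\}$, we are in the first case of (c).

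Otherwise, consider states $c\mathbf 1_A$ and $c'\mathbf 1_B$ with different partitions. Their difference equals $c$, $-c'$, $c-c'$ and $0$ on $A\setminus B$, $B\setminus A$, $A\cap B$ and $(A\cup B)^{\mathsf c}$, respectively. At least three of these cells are nonempty. Having only two values forces $c=c'$ and forces $A$ and $B$ to be nested.

Every nonzero state has a partition different from that of one of these two, so all share the same $c$. Finally, $A$ and $A^{\mathsf c}$ cannot both occur, since no nonempty proper subset of $\mathcal J$ is nested with both. The sets thus form a nested family. ∎
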